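\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\let\C\relax
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Lower bounds for linear multipoint formulas]{Lower bounds for linear multipoint formulas\\ from the Green function of the spectral curve}
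\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multipoint perturbation theory approximates a spectral projection using those of several nearby operators. We consider a simple eigenvalue of the periodic operators $-\Delta+V_0+tV$, with real-analytic potentials, $V$ non-constant and $t$ in a compact interval. We study the best approximation of its projection by linear combinations of $n$ known projections or derivatives thereof. The uniform error decays faster than every exponential if and only if the Riemann surface of the eigenvalue has no Green function. If it has one, $g$, and the space dimension is one, the error with nodes $t_j$ is $\exp(-\sum_j g(t,t_j)+o(n))$. We prove that $g$ exists for the ground state of the Mathieu operator, and for the ground states of almost all trigonometric polynomial potentials. In contrast, weights depending on the spectral variable give superexponential convergence.
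\end{abstract}

\maketitle

\section{Introduction}

In quantum mechanics, the same eigenvalue problem often has to be solved for many potentials. Let $H^0$ be a self-adjoint operator, and let $P(G)$ be the spectral projection associated with a simple eigenvalue of $H^0+G$. When the problem has already been solved for $G_1,\dots,G_n$, one can try the approximation
\begin{equation}\label{eq:ansatz}
P(G)\simeq\sum_{j=1}^n\alpha_jP(G_j).
\end{equation}
Dusson, Garrigue and Stamm~\cite{DGS} showed that~\eqref{eq:ansatz} is the first of a sequence of approximations $\mathbb D_\ell$, $\ell\ge0$, obtained from a multipoint resolvent identity. Their error bound describes the regime where $n$ and $\ell$ are fixed and the $G_j$'s are close to each other, and they leave the weights $\alpha_j$ free. In this article we ask how accurate such formulas can be made, for a given operator, by using more points, higher orders and the best possible weights.

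Related questions have been studied for reduced basis methods and eigenvector continuation~\cite{Frame}. Orders of convergence near a reference parameter are proved in~\cite{GS,SZ}. Analyticity in the parameter gives exponential upper bounds for one-parameter problems~\cite{SK,HN}, and upper bounds on Kolmogorov widths~\cite{Sri}. These estimates do not tell whether the true convergence is faster. One could expect it to be, since potentials on a torus are relatively compact, and for linear systems compactness leads to superexponential convergence~\cite{Nev}. The classical lower bounds in terms of Green functions~\cite{Wid,FM} do not decide the question either. They concern a whole ball of bounded holomorphic functions, whereas $P$ is one particular function. To our knowledge, the optimal exponential rate in~\eqref{eq:ansatz} has not been identified for any fixed family of Schr\"odinger operators.

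We work on a line of potentials $G=tV$, $G_j=t_jV$, with $H^0=-\Delta+V_0$ on the torus of dimension $d$. The potentials are assumed to be analytic near two points where $V$ takes different values. Continuing the eigenvalue to complex $t$ produces a Riemann surface $\Sigma$, the spectral curve. We show that the best uniform error decays superexponentially exactly when $\Sigma$ has no Green function. When it has a Green function $g$ and $d=1$, we obtain
\[
\min_{\alpha}\Big\|P(tV)-\sum_{j=1}^n\alpha_jP(t_jV)\Big\|=\exp\Big(-\sum_{j=1}^ng(t,t_j)+o(n)\Big),
\]
uniformly for $t$ and distinct nodes in a compact interval. Repeated nodes correspond to derivatives of $P$, and this gives a lower bound for every $\mathbb D_\ell$.

We then prove that $g$ exists for the ground state of $-\partial_x^2+2t\cos x$, and for the ground states of almost all trigonometric polynomial potentials in any dimension. For these operators no choice of nodes and weights makes~\eqref{eq:ansatz} better than exponential on an interval. The loss comes from the form of the approximation. For the Mathieu operator, products of two of the $n$ known projections give an error $C^n/(n!)^2$, if the nodes are well chosen.

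Section~\ref{sec:setting} introduces the spectral curve and the approximations under study. Section~\ref{sec:main} states the main result and its consequences. Section~\ref{sec:examples} treats the examples and gives two formulas which escape the lower bound. The proofs are collected in Section~\ref{sec:proofs}.

\section{Mathematical setting}\label{sec:setting}

In this section we fix the operators, the assumptions and the error to be estimated.

\subsection{Hamiltonians}
Let $\bT^d:=(\R/2\pi\Z)^d$ and let $V_0,V\in L^\infty(\bT^d)$ be real-valued. On $L^2(\bT^d)$ we consider
\[
H^0:=-\Delta+V_0,\qquad H(t):=H^0+tV,\qquad t\in\C.
\]
We fix an index $k\ge1$ and a compact interval $I\subset\R$ of positive length.

\begin{assumption}\label{as:simple}
For every $t\in I$, the $k$th eigenvalue $\lambda(t)$ of $H(t)$ is simple.
\end{assumption}

This always holds for the ground state, $k=1$. From now on we denote the spectral projection by $P(t)$. For $t\in I$ its kernel is $u_t(x)u_t(y)$, where $u_t$ is a real normalized eigenfunction, analytic in $t$. For the lower bounds we also need the following condition.

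\begin{assumption}\label{as:analytic}
There are $x_0,y_0\in\bT^d$ such that $V_0$ and $V$ are real-analytic near both points and $V(x_0)\neq V(y_0)$.
\end{assumption}

\subsection{Operator norms}
Unless stated otherwise, $\|\cdot\|$ is any one of the operator norm $\|\cdot\|_{\rm op}$, the Hilbert--Schmidt norm $\|\cdot\|_2$, and the energy norm
\[
\|A\|_e:=\|(1-\Delta)^{1/2}A(1-\Delta)^{1/2}\|_{\rm op}.
\]
The last one is equivalent to the energy norm of~\cite{DGS}, and all three dominate the operator norm. Constants may depend on $d,V_0,V,k,I$ and on the norm, but never on the nodes or their number.

\subsection{The spectral curve}
Consider the set of $(t,\lambda)\in\C^2$ such that $\lambda$ is an algebraically simple eigenvalue of $H(t)$. By analytic perturbation theory~\cite{Kato}, it is locally the graph of a holomorphic function of $t$. We call \emph{spectral curve} its connected component $\Sigma$ containing the points $(t,\lambda(t))$, $t\in I$. It is a non-compact Riemann surface on which $t$ is everywhere a local coordinate. The Riesz projection extends $P$ to a holomorphic function on $\Sigma$, in each of the three norms.

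We fix a bounded convex open neighborhood $U\subset\C$ of $I$, so thin that $\lambda(t)$ extends as a holomorphic simple eigenvalue to a neighborhood of $\overline U$. We identify $I$ and $\overline U$ with their graphs in $\Sigma$.

The surface $\Sigma$ is called \emph{transient} if it has a Green function, and \emph{recurrent} otherwise. The Green function $g$ is positive and symmetric. We normalize it so that $g(t,s)+\log|t-s|$ is continuous on $U\times U$. We will use two classical facts~\cite{Gri}. First, along an exhaustion of $\Sigma$ by relatively compact smooth domains $\Omega$, the Dirichlet Green functions $g_\Omega$ increase to $g$ in the transient case, and to $+\infty$ in the recurrent case. Second, if $\Sigma$ is recurrent, there are $f_m\in C_c^\infty(\Sigma)$ with
\begin{equation}\label{eq:recurrent}
0\le f_m\le1,\qquad f_m\to1\ \text{pointwise},\qquad \mathcal E(f_m):=\int_\Sigma|\nabla f_m|^2\to0.
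\end{equation}
Gradients, Laplacians and areas on $\Sigma$ are computed in the coordinate $t$.

\subsection{Linear multipoint approximations}
Take nodes $\bt=(t_1,\dots,t_n)\in I^n$, where repetitions are allowed. We define
\begin{align*}
\mathcal S(\bt)&:=\Span\big\{P^{(m)}(s)\ \big|\ m\ge0,\ s\text{ occurs more than $m$ times in }\bt\big\},\\
E(t;\bt)&:=\dist\big(P(t),\mathcal S(\bt)\big).
\end{align*}
For distinct nodes, $E(t;\bt)$ is the error in~\eqref{eq:ansatz} with the best weights. These may depend in any way on $t$, on the nodes and on the operator. When all the nodes coincide, $E(t;\bt)$ is the error of the best reweighting of the first $n$ terms of the standard perturbation series.

\section{Main result}\label{sec:main}

\subsection{The optimal error}
The following theorem expresses the error in terms of the spectral curve.

\begin{theorem}[Optimal error of linear multipoint formulas]\label{thm:main}
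Suppose that Assumption~\ref{as:simple} holds.

\textup{(i)} If $\Sigma$ is recurrent, then for every $M>0$ there is $C_M$ such that for all $n\ge1$, $t\in I$ and $\bt\in I^n$,
\begin{equation}\label{eq:rec}
E(t;\bt)\le C_Me^{-Mn}\prod_{j=1}^n|t-t_j|.
\end{equation}

\textup{(ii)} Suppose that $\Sigma$ is transient and that Assumption~\ref{as:analytic} holds. There is $c_*>0$ with the following property. For every $\ep>0$ there is $C_\ep$ such that for all $n\ge1$, $t\in I$ and $\bt\in I^n$,
\begin{equation}\label{eq:main}
\boxed{\;C_\ep^{-1}e^{-\ep n-(d-1)c_*n}\prod_{j=1}^ne^{-g(t,t_j)}\le E(t;\bt)\le C_\ep e^{\ep n}\prod_{j=1}^ne^{-g(t,t_j)}.\;}
\end{equation}
\end{theorem}

We prove it in Section~\ref{sec:proofs}. For $d=1$ the two bounds agree up to a subexponential factor. For $d\ge2$ they decide whether the convergence is superexponential, but do not give the exact rate.

\begin{remark}[Comparison with analyticity in the plane]
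Suppose that $\lambda(t)$ continues as a simple eigenvalue to the closure of a disc or an ellipse $D\supset I$. Then $D$ is a relatively compact subdomain of $\Sigma$, so $g>g_D$ in the transient case. Hence the rate obtained from analyticity in $D$ is never the optimal one.
\end{remark}

\subsection{Lower bound for the multipoint expansion}
Let $R_j(z):=(z-H(t_j))^{-1}$. The approximations of~\cite{DGS} use a contour $\mathcal C$ which, for each $j$, separates $\lambda(t_j)$ from the rest of the spectrum of $H(t_j)$. The first one is
\begin{equation}\label{eq:L}
\mathbb D_0=\frac1{2\pi i}\oint_{\mathcal C}\mathbb L_z\dd z,\qquad \mathbb L_z:=\frac{\sum_j\alpha_jR_j(z)}{\sum_j\alpha_j}.
\end{equation}
More generally, $\mathbb D_\ell$ is the integral over $\mathcal C$ of a linear combination of products
\begin{equation}\label{eq:words}
R_{j_0}(z)X_1R_{j_1}(z)\cdots X_mR_{j_m}(z),\qquad m\le\ell,\quad X_i\in\Span(G,G_1,\dots,G_n),
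\end{equation}
whose coefficients do not depend on $z$.

\begin{corollary}[Limit on any reweighting of the expansion]\label{cor:DGS}
Let $d=1$ and take the assumptions of Theorem~\ref{thm:main}\textup{(ii)}. Let $G=tV$ and $G_j=t_jV$ with $t,t_j\in I$, and let $\mathcal C$ be as above. Let $D$ be any linear combination of the integrals over $\mathcal C$ of the products~\eqref{eq:words}, for instance $D=\mathbb D_\ell$. Then for every $\ep>0$,
\[
\|P(t)-D\|\ge C_\ep^{-1}\exp\Big(-(\ell+1)\sum_{j=1}^n\big(g(t,t_j)+\ep\big)\Big).
\]
If the nodes are distinct, some such $D$ satisfies the reverse inequality with $C_\ep$ in place of $C_\ep^{-1}$ and $-\ep$ in place of $\ep$ in the sum. The constant does not depend on $n$ or $\ell$.
\end{corollary}

\subsection{Best nodes and best subspaces}
Let us now optimize the nodes as well. We define the best uniform error and the Kolmogorov width by
\[
e_n:=\inf_{\bt\in I^n}\max_{t\in I}E(t;\bt),\qquad w_n:=\inf_{\dim X\le n}\max_{t\in I}\dist(P(t),X),
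\]
where $X$ runs over all vector spaces of operators. Thus $w_n\le e_n$. In the transient case, the Chebyshev constant of $I$ for the kernel $g$ is
\[
\gamma:=\sup_{n\ge1}\frac{M_n}n,\qquad M_n:=\sup_{\bt\in I^n}\min_{t\in I}\sum_{j=1}^ng(t,t_j).
\]

\begin{corollary}[Optimal rate]\label{cor:width}
Under Assumptions~\ref{as:simple} and~\ref{as:analytic}, each of $e_n^{1/n}$ and $w_n^{1/n}$ tends to zero if and only if $\Sigma$ is recurrent. If $\Sigma$ is transient, then $0<\gamma<\infty$ and
\[
e^{-\gamma-(d-1)c_*}\le\liminf_{n\to\infty}w_n^{1/n}\le\limsup_{n\to\infty}e_n^{1/n}\le e^{-\gamma}.
\]
In particular, both sequences tend to $e^{-\gamma}$ when $d=1$.
\end{corollary}

\begin{remark}[Nodes outside the line]
The lower bound on $w_n$ applies to~\eqref{eq:ansatz} with arbitrary $G_1,\dots,G_n$ chosen independently of $t$. These may include the images of known potentials under symmetries of $H^0$, as proposed in~\cite{DGS}. For $d=1$, no such choice of $n$ points improves the rate $e^{-\gamma}$ on $I$.
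\end{remark}

\section{Examples and faster formulas}\label{sec:examples}

\subsection{Transient spectral curves}
It remains to find out which case of Theorem~\ref{thm:main} occurs.

\begin{theorem}[Transience]\label{thm:transient}
Let $k=1$.

\textup{(i)} The spectral curve of the Mathieu operator $-\partial_x^2+2t\cos x$ on $\bT$ is transient.

\textup{(ii)} Let $\mathcal X$ be a finite-dimensional real vector space of pairs $(V_0,V)$ of bounded real potentials on $\bT^d$, containing $(0,2\cos x_1)$. The spectral curve is transient for Lebesgue-almost every pair in $\mathcal X$.
\end{theorem}

For instance, $\mathcal X$ can be the space of pairs of real trigonometric polynomials of degree at most $m$, for any $m\ge1$. Almost every such pair also satisfies Assumption~\ref{as:analytic}, so its ground state obeys the lower bounds of Section~\ref{sec:main}.

The proof of (i) finds inside the spectral curve a conical piece of the curve $e^\xi+e^\eta=1$. The whole of the latter is transient by the work of Lyons and McKean~\cite{LM} and of McKean and Sullivan~\cite{MS}. We need an estimate which uses only the conical piece, and we prove it directly.

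\begin{remark}[Eigenvector continuation in dimension two]
The ground state of $-\Delta+2t(\cos x+\cos y)$ on $\bT^2$ is the kernel of the Mathieu projection $P(t)$. By Corollary~\ref{cor:width} in the Hilbert--Schmidt norm, the $L^2$ Kolmogorov widths of these eigenfunctions are $e^{-\gamma n+o(n)}$, with the constant $\gamma$ of the Mathieu operator. No reduced basis converges superexponentially for this problem.
\end{remark}

\subsection{Products of projections}
In one dimension, the same data can give a much smaller error if they are not combined linearly.

\begin{proposition}\label{prop:products}
Take the ground state of the Mathieu operator, and $I\subset[-a,a]$. For every $n\ge1$ there are nodes $t_1,\dots,t_n\in I$ such that for all $t\in I$,
\[
\min_{(\alpha_{ij})}\Big\|P(t)-\sum_{i,j=1}^n\alpha_{ij}P(t_i)P(t_j)\Big\|_{\rm op}\le2(n+1)\frac{(2a)^n}{(n!)^2}.
\]
\end{proposition}

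\subsection{Weights depending on the spectral variable}
Another possibility, valid for all bounded potentials, is to let the weights in~\eqref{eq:L} depend on $z$. With $p:=\lfloor d/2\rfloor+1$, we introduce the regularized determinant
\begin{equation}\label{eq:F}
F(t,\lambda):={\det}_p\big(1+(V_0+tV-\lambda-1)(1-\Delta)^{-1}\big).
\end{equation}
For distinct nodes we take
\[
\alpha_j(z):=F(t_j,z)\prod_{i\ne j}\frac{t-t_i}{t_j-t_i}.
\]
These weights involve only the operators at the nodes, and $\alpha_j(z)R_j(z)$ is entire in $z$.

\begin{proposition}\label{prop:z}
Suppose that Assumption~\ref{as:simple} holds, and let $\sigma>d/2$. Let $\mathcal C_t$ be the circle centered at $\lambda(t)$ whose radius is half the smallest spectral gap on $I$. There are $C$ and $n_0$ such that for all $n\ge n_0$, all distinct nodes in $I$ and all $t\in I$, the operator $\mathbb L_z$ built with the weights $\alpha_j(z)$ is well defined on $\mathcal C_t$, and
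\[
\Big\|P(t)-\frac1{2\pi i}\oint_{\mathcal C_t}\mathbb L_z\dd z\Big\|_{\rm op}\le\big(Cn^{-1/\sigma}\big)^n.
\]
\end{proposition}

The mechanism here is the classical one behind superlinear convergence for compact perturbations~\cite{Nev}. We include the proposition because it shows that the independence of $z$ is essential in Corollary~\ref{cor:DGS}.

\section{Proofs}\label{sec:proofs}

The main work is the lower bound in~\eqref{eq:main}. We first construct square integrable holomorphic functions on $\Sigma$ which vanish at the nodes. We then approximate them by polynomials in $(t,\lambda)$ of degree $O(n/\log n)$. Finally we obtain these polynomials by testing the kernel of $P(t)$, at a cost which is subexponential when $d=1$.

\subsection{Classical tools}\label{sub:tools}

\emph{Determinants.} The functions $F(t,\lambda)$ and $F(t,\lambda)(\lambda-H(t))^{-1}$ are entire on $\C^2$. The operator $(1-\Delta)^{-1}$ belongs to the Schatten class of every exponent $\sigma>d/2$. The determinant and Carleman inequalities~\cite[Section XI.9]{DS} therefore give, for such $\sigma$,
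\begin{equation}\label{eq:growth}
|F(t,\lambda)|+\big\|F(t,\lambda)(\lambda-H(t))^{-1}\big\|_{\rm op}\le\exp\big(C_\sigma(1+|t|+|\lambda|)^\sigma\big).
\end{equation}
The zeros of $F(t,\cdot)$ are the eigenvalues of $H(t)$, with their algebraic multiplicities. Hence $\Sigma$ is a connected component of $\{F=0,\ F_\lambda\ne0\}$, where $F_\lambda:=\partial_\lambda F$.

\emph{H\"ormander's estimate}~\cite[Chapter 5]{Dem}. We use it for $(1,1)$-forms on the Stein manifold $\Sigma$. Let $\varphi$ be subharmonic on $\Sigma$ with $\Delta\varphi\ge\rho$, where $\rho$ is smooth and positive. For every smooth $w$ making the right-hand side finite, there is $v$ such that
\begin{equation}\label{eq:hormander}
\frac{\partial v}{\partial\bar t}=w,\qquad\int_\Sigma|v|^2e^{-\varphi}\le C\int_\Sigma\frac{|w|^2}\rho e^{-\varphi},
\end{equation}
with an absolute constant $C$.

\emph{The Ohsawa--Takegoshi theorem}~\cite{OT}, in the form recalled in~\cite[Introduction]{MV}. Let $X$ be a Stein manifold of dimension two. Let $w$ be holomorphic on $X$, with $\sup_X|w|=1$ and $\mathrm dw\ne0$ on $Z:=\{w=0\}$. For every square integrable holomorphic one-form $\omega$ on $Z$, there is a holomorphic two-form $\widetilde\omega$ on $X$ such that $\widetilde\omega=\omega\wedge\mathrm dw$ along $Z$ and $\int_X|\widetilde\omega|^2\le C\int_Z|\omega|^2$. The constant is again absolute.

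\subsection{Upper bounds}

\begin{proof}[Proof of~\eqref{eq:rec} and of the upper bound in~\eqref{eq:main}]
By the Hahn--Banach theorem, there is a linear functional $L$ of norm at most one which vanishes on $\mathcal S(\bt)$ and satisfies $L(P(t))=E(t;\bt)$. The function $f:=L\circ P$ is holomorphic on $\Sigma$ and vanishes at the nodes, with multiplicities. Let $\Omega\Subset\Sigma$ be a smooth domain containing $\overline U$. Then $\log|f|+\sum_jg_\Omega(\cdot,t_j)$ is subharmonic in $\Omega$, so
\[
E(t;\bt)\le\max_{\overline\Omega}\|P\|\;\prod_{j=1}^ne^{-g_\Omega(t,t_j)}.
\]
As $\Omega$ exhausts $\Sigma$, the continuous functions $g_\Omega(t,s)+\log|t-s|$ increase on $I\times I$, either to $g(t,s)+\log|t-s|$ or to $+\infty$. This includes the diagonal, by Harnack's theorem. By Dini's theorem the convergence is uniform, and both bounds follow by fixing $\Omega$ large enough.
\end{proof}

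\subsection{Three lemmas}
In this subsection $\Sigma$ is transient and Assumption~\ref{as:analytic} holds. Let $\mathcal A$ be the space of holomorphic functions on $\Sigma$ with $\|f\|_{\mathcal A}^2:=\int_\Sigma|f|^2<\infty$.

For $\bs\in I^N$, let $\mathcal M(\bs)$ be the span of the functionals $f\mapsto f^{(m)}(s)$, where $s$ occurs more than $m$ times in $\bs$. These functionals also act on operator-valued functions, and $\mathcal S(\bs)=\{\mu(P)\mid\mu\in\mathcal M(\bs)\}$. We denote by $\|\mu\|_\Sigma$ the norm of $\mu$ as a functional on $\mathcal A$, and by $\|\mu\|_U$ its norm on the bounded holomorphic functions in $U$. Both are finite.

Fix $\chi\in C_c^\infty(U)$ equal to one near $I$. Let $K$ be the support of $\nabla\chi$, and define
\[
c_*:=\max_{K\times I}g<\infty.
\]

\begin{lemma}[Interpolation on the spectral curve]\label{lem:interp}
There is $C$ such that for all $N\ge1$, $\bs\in I^N$ and $\mu\in\mathcal M(\bs)$,
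\begin{equation}\label{eq:localglobal}
\|\mu\|_U\le Ce^{c_*N}\|\mu\|_\Sigma.
\end{equation}
Moreover, let $t\in I$ be different from the nodes $\bt\in I^n$, and let $\delta_t$ be the evaluation at $t$. For all $\nu\in\mathcal M(\bt)$,
\begin{equation}\label{eq:blaschke}
\|\delta_t-\nu\|_\Sigma\ge C^{-1}\prod_{j=1}^ne^{-g(t,t_j)}.
\end{equation}
\end{lemma}

\begin{proof}
Take a locally finite smooth partition of unity $(\rho_m)$ on $\Sigma$, with compact supports. Each potential $\int g(\cdot,q)\rho_m(q)$ is bounded. For sufficiently small $\ep_m>0$, the function $\varphi_0:=-\sum_m\ep_m\int g(\cdot,q)\rho_m(q)$ is thus bounded, and $\rho:=\Delta\varphi_0=2\pi\sum_m\ep_m\rho_m$ is smooth and positive.

Let $f$ be bounded and holomorphic in $U$, and let $\Phi:=\sum_jg(\cdot,s_j)\ge0$. We apply~\eqref{eq:hormander} with $\varphi=\varphi_0-2\Phi$ and $w=f\,\partial\chi/\partial\bar t$. The solution $v$ is holomorphic near $I$, and
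\[
\int_\Sigma|v|^2e^{2\Phi}\le C\max_K|f|^2e^{2\Phi}.
\]
Near a node $s$ of multiplicity $m$, the weight $e^{2\Phi}$ is comparable to $|t-s|^{-2m}$, so $v$ vanishes there to order at least $m$. Therefore $\widetilde f:=\chi f-v$ is holomorphic on $\Sigma$, it satisfies $\mu(\widetilde f)=\mu(f)$ for all $\mu\in\mathcal M(\bs)$, and
\[
\|\widetilde f\|_{\mathcal A}\le C\sup_U|f|+C\max_K|f|e^\Phi.
\]
Since $\Phi\le c_*N$ on $K$, we obtain~\eqref{eq:localglobal}.

For~\eqref{eq:blaschke}, take $\bs=(t,\bt)$. As $U$ is simply connected, there is a holomorphic function $f$ in $U$ with $|f|=\exp(-\sum_jg(\cdot,t_j))\le1$. Then $\nu(f)=0$, and $|f|e^\Phi=e^{g(\cdot,t)}\le e^{c_*}$ on $K$. Hence $\|\widetilde f\|_{\mathcal A}\le C$ and $(\delta_t-\nu)(\widetilde f)=f(t)$.
\end{proof}

\begin{lemma}[Approximation by polynomials in two variables]\label{lem:poly}
Let $\sigma>d/2$. There are $C$ and $R_0$ with the following property. For $R\ge R_0$, an integer $J\ge1$ and $\|f\|_{\mathcal A}\le1$, there is a polynomial $Q=\sum_{i+j\le J}h_{ij}t^i\lambda^j$ such that
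\[
|h_{ij}|\le e^{CR^\sigma}R^{-i-j},\qquad\sup_U\big|f-Q/F_\lambda\big|\le e^{C(R^\sigma+J)}R^{-J}.
\]
Here $Q$ and $F_\lambda$ are evaluated at $(t,\lambda(t))$.
\end{lemma}

\begin{proof}
Let $X$ be the bidisc $\{|t|,|\lambda|<2R\}$ with the hypersurface $\{F_\lambda=0\}$ removed. It is a Stein domain. We apply the Ohsawa--Takegoshi theorem with $w=F/\sup_X|F|$. The set $\Sigma\cap X$ is a union of components of $Z$. We take $\omega=f\dd t$ on it, and $\omega=0$ on the other components. Writing $\sup_X|F|\;\widetilde\omega=h\dd t\wedge\mathrm d\lambda$ and using~\eqref{eq:growth}, we get
\[
h=fF_\lambda\quad\text{on }\Sigma\cap X,\qquad\|h\|_{L^2(X)}\le e^{CR^\sigma}.
\]
A square integrable holomorphic function extends across an analytic hypersurface, so $h$ is holomorphic in the whole bidisc. By the mean value inequality, $|h|\le e^{CR^\sigma}$ for $|t|,|\lambda|\le R$. Cauchy's estimates give the bound on its Taylor coefficients $h_{ij}$.

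Let $Q$ be the Taylor polynomial of degree $J$. Let $r\ge1$ bound $|t|$ and $|\lambda(t)|$ on $U$, and put $R_0:=4r$. On $U$ we have
\[
|h-Q|\le e^{CR^\sigma}\sum_{m>J}(m+1)(r/R)^m\le e^{CR^\sigma}(2r/R)^J.
\]
We conclude since $F_\lambda$ does not vanish on $\overline U$.
\end{proof}

The next lemma uses that $P(t)$ contains two copies of the eigenfunction. The operators $T$ and $\Lambda$ in its proof are those of Atkinson's multiparameter spectral theory~\cite{Atk}. The cutoff functions are the usual ones in proofs of analytic regularity~\cite{Hor}.

\begin{lemma}[Testing the kernel]\label{lem:test}
There is $C$ with the following property. For every $t_*\in I$ and every integer $J\ge1$, there is a holomorphic function $b$ in $U$ with $|b(t_*)|\ge C^{-1}$ such that
\[
\big|\mu(t^i\lambda^jb)\big|\le\sqrt N\,e^{CJ}J^{2(i+j)}\|\mu(P)\|
\]
for all $i+j\le J$, $N\ge1$, $\bs\in I^N$ and $\mu\in\mathcal M(\bs)$.
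\end{lemma}

\begin{proof}
Let $\mathcal O$ be a product neighborhood of $(x_0,y_0)$ in which the potentials are analytic and $V(x)\ne V(y)$. In $\mathcal O$ we define
\[
T:=\frac1{V(x)-V(y)}\big(H^0_y-H^0_x\big),\qquad\Lambda:=H^0_x+V(x)T.
\]
These are second order differential operators with analytic coefficients, independent of $t$. For $t\in I$, the kernel $p_t(x,y):=u_t(x)u_t(y)$ is smooth in $\mathcal O$. The eigenvalue equations in $x$ and in $y$ give
\begin{equation}\label{eq:atkinson}
Tp_t=t\,p_t,\qquad\Lambda p_t=\lambda(t)\,p_t.
\end{equation}

By unique continuation, $u_{t_*}$ does not vanish on any open set. Hence there are balls $B'\Subset B\Subset\mathcal O$ on which $p_{t_*}$ has a strict constant sign. If $\mathbf 1_{B'}\le\zeta\le\mathbf 1_B$, then
\[
\Big|\int\zeta p_t\Big|\ge\int_{B'}|p_{t_*}|-|B|^{1/2}\|P(t)-P(t_*)\|_2.
\]
The right-hand side is bounded away from zero for $t$ near $t_*$. By compactness, finitely many pairs of balls serve for all $t_*\in I$, with a common lower bound.

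By~\cite[Theorem 1.4.2]{Hor} we can choose such a $\zeta\in C_c^\infty(B)$ with $|\partial^\beta\zeta|\le(CJ)^{|\beta|}$ for $|\beta|\le2J$. Let $b(t)$ be the integral of $\zeta$ against the kernel of $P(t)$. By~\eqref{eq:atkinson},
\[
t^i\lambda(t)^jb(t)=\int\Psi_{ij}\,p_t\quad\text{for }t\in I,\qquad\Psi_{ij}:=(T^\top)^i(\Lambda^\top)^j\zeta,
\]
where $\top$ denotes the formal transpose.

To estimate $\Psi_{ij}$ at a point of $B$, we may replace $\zeta$ by its Taylor polynomial of degree $2J$ at that point. Take a complex polydisc around the point, of a fixed radius $r$ on which the coefficients of $T^\top$ and $\Lambda^\top$ are holomorphic and uniformly bounded. The Taylor polynomial is bounded there by $e^{CJ}$. By Cauchy's estimates, applying one of the two operators and decreasing the radius by $r/(2J)$ multiplies the bound by at most $CJ^2$. Thus $|\Psi_{ij}|\le e^{CJ}J^{2(i+j)}$, with a larger $C$.

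Finally, $|\mu(t^i\lambda^jb)|\le\|\Psi_{ij}\|_{L^2}\|\mu(P)\|_2$. The range of $P^{(m)}(s)$ is contained in the span of $u_s,\dots,\partial_s^mu_s$. Hence $\mu(P)$ has rank at most $N$, and $\|\mu(P)\|_2\le\sqrt N\|\mu(P)\|_{\rm op}$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in~\eqref{eq:main}]
We denote the target by $t_*$ and may assume that it is not a node. Choose $\nu\in\mathcal M(\bt)$ such that $\mu:=\delta_{t_*}-\nu$ satisfies $\|\mu(P)\|=E(t_*;\bt)$.

Fix $\theta>\sigma>d/2$ and $c>c_*$ such that $(2\theta-1)c<(d-1)c_*+\ep$. Put $N:=\max(n+1,N_0)$, where $N_0$ is a large constant depending on these numbers, and
\[
R:=N^{1/\theta},\qquad J:=\Big\lceil\frac{\theta cN}{\log N}\Big\rceil.
\]
As $N\to\infty$ we have $J\le N$ and
\begin{equation}\label{eq:sizes}
R^\sigma+J=o(N),\qquad R^{-J}\le e^{-cN},\qquad\max(1,J^2/R)^J\le N^{(2-1/\theta)J}=e^{(2\theta-1)cN+o(N)}.
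\end{equation}

Take $b$ from Lemma~\ref{lem:test}, and define $\mu'(f):=\mu(bF_\lambda f)$. By the Leibniz rule, $\mu'=(bF_\lambda)(t_*)\,(\delta_{t_*}-\nu')$ for some $\nu'\in\mathcal M(\bt)$. Hence~\eqref{eq:blaschke} gives
\begin{equation}\label{eq:below}
\|\mu'\|_\Sigma\ge C^{-1}\prod_{j=1}^ne^{-g(t_*,t_j)}.
\end{equation}

Now let $\|f\|_{\mathcal A}\le1$, take $Q$ from Lemma~\ref{lem:poly}, and write
\[
\mu'(f)=\mu(bQ)+\mu'(f-Q/F_\lambda).
\]
We estimate the first term by Lemma~\ref{lem:test}, summing over at most $(J+1)^2$ monomials, and the second one by~\eqref{eq:localglobal}. Taking the supremum over $f$, we find
\[
\|\mu'\|_\Sigma\le e^{C(R^\sigma+J)}\Big(\sqrt N\,\max(1,J^2/R)^J\,\|\mu(P)\|+R^{-J}e^{c_*N}\|\mu'\|_\Sigma\Big).
\]
By~\eqref{eq:sizes} and $c>c_*$, the coefficient of $\|\mu'\|_\Sigma$ on the right is at most $1/2$ if $N_0$ is large enough. We absorb this term, so that no bound on the weights is needed. Increasing $N_0$ once more, we obtain
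\[
\|\mu'\|_\Sigma\le e^{((d-1)c_*+\ep)N}E(t_*;\bt).
\]
Together with~\eqref{eq:below} and $N\le n+N_0$, this is the claimed bound.
\end{proof}

\subsection{The two corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:DGS}]
All the $X_i$ are multiples of $V$. By the resolvent identity and induction, $R_{j_0}VR_{j_1}\cdots VR_{j_m}$ is the divided difference of $s\mapsto(z-H(s))^{-1}$ at $t_{j_0},\dots,t_{j_m}$. It is a linear combination of derivatives of order at most $m$ at the nodes, with coefficients independent of $z$. Its contour integral therefore belongs to $\mathcal S(\bs)$, where $\bs$ is the list $\bt$ repeated $\ell+1$ times. If the nodes are distinct, the products with $j_0=\dots=j_m$ already span $\mathcal S(\bs)$ after integration. It remains to apply~\eqref{eq:main} to $\bs$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
The recurrent case follows from~\eqref{eq:rec}. In the transient case $M_{n+m}\ge M_n+M_m$, so $M_n/n\to\gamma$. Moreover,
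\[
0<\min_{I\times I}g\le\gamma\le\max_{s\in I}\frac1{|I|}\int_Ig(t,s)\dd t<\infty.
\]
The upper bound on $e_n$ now follows from~\eqref{eq:main}.

For the lower bound we use the following observation.
\begin{itemize}
\item[($*$)] If $n+1$ vectors are within distance $\delta$ of a space of dimension at most $n$, one of them is within distance $(n+1)\delta$ of the span of the others.
\end{itemize}
Indeed, their approximants satisfy a linear relation, which we divide by a coefficient of largest modulus.

Choose $s_0,\dots,s_n\in I$ minimizing the lower semicontinuous function $\sum_{i\ne j}g(s_i,s_j)$. These points are distinct. Each $s_i$ minimizes $\sum_{j\ne i}g(\cdot,s_j)$ on $I$, so $\sum_{j\ne i}g(s_i,s_j)\le M_n\le n\gamma$. Applying ($*$) to the $P(s_i)$, and then~\eqref{eq:main}, we get
\[
(n+1)w_n\ge C_\ep^{-1}e^{-(\gamma+(d-1)c_*+\ep)n}.\qedhere
\]
\end{proof}

\subsection{The Mathieu curve}
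Let $\mathcal Z$ be the analytic curve formed by the $(t,\lambda)\in\C^2$ for which
\begin{equation}\label{eq:mathieu}
\psi''=(2t\cos x-\lambda)\psi
\end{equation}
has a non-zero even $2\pi$-periodic solution. This curve is irreducible, see~\cite[p.~88]{MSW} and~\cite[Section 28.7]{DLMF}, where the parameters are $a=4\lambda$ and $q=4t$.

The function $F$ vanishes on $\mathcal Z$, while $F_\lambda$ does not vanish at the points given by the ground state for real $t$. Hence $\mathcal Z\cap\{F_\lambda=0\}$ is discrete, and its complement in $\mathcal Z$ is connected. This complement is open and closed in the smooth curve $\{F=0,\ F_\lambda\ne0\}$. It follows that
\begin{equation}\label{eq:Z}
\Sigma\text{ is }\mathcal Z\text{ with a discrete set removed.}
\end{equation}

Three-term quantization conditions for~\eqref{eq:mathieu} are well known in exact WKB analysis, see for instance~\cite[Section 4]{HoN}. We derive the version that we need.

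\begin{lemma}[Normal form in a cone]\label{lem:cone}
There are $\delta,r_0>0$ such that the curve
\[
Y:=\big\{(\xi,\eta)\in\C^2\ \big|\ e^\xi+e^\eta=1,\ \ |\xi+ir|+|\eta-ir|<\delta r\text{ for some }r>r_0\big\}
\]
admits an injective holomorphic map $\Theta:Y\to\mathcal Z$, under which bounded sets have bounded preimages.
\end{lemma}

\begin{proof}
\emph{Step 1: an exact identity.} Let $\im t>0$, and use principal square roots. In the variable $X:=2\sqrt{-t}\,e^{ix/2}$, equation~\eqref{eq:mathieu} reads
\[
(X\partial_X)^2\psi=(X^2+4\lambda+16t^2X^{-2})\psi.
\]
By the theory of irregular singular points~\cite[Chapter 7]{Olv}, it has a unique solution with $\psi\sim X^{-1/2}e^{-X}$ and $\partial_X\psi\sim-X^{-1/2}e^{-X}$ as $X\to\infty$ in $|\arg X|\le\pi/2$. This solution is holomorphic in $(t,\lambda)$, and we regard it as an entire function of $x$.

Write $\Wr(f,h):=fh'-f'h$, with derivatives in $x$. The shift $x\mapsto x+2\pi$ multiplies $X$ by $e^{i\pi}$. Letting $X\to\infty$ along $\arg X=-\pi/2$, we find $\Wr(\psi,\psi(\cdot+2\pi))=1$. The solutions $\psi(x)+\psi(-x)$ and $\psi(x)+\psi(2\pi-x)$ are even about $0$ and about $\pi$ respectively. Their Wronskian is
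\[
2\psi(0)\psi'(0)-2\psi(\pi)\psi'(\pi)-1.
\]
If $\psi(0)\psi(\pi)\ne0$, both solutions are non-zero. If their Wronskian also vanishes, they are proportional, hence even and $2\pi$-periodic. Thus $(t,\lambda)\in\mathcal Z$ whenever
\begin{equation}\label{eq:three}
\psi(0)\psi(\pi)\ne0,\qquad-2\psi(\pi)\psi'(\pi)+2\psi(0)\psi'(0)=1.
\end{equation}

\emph{Step 2: the actions.} Define
\[
S(\tau,\lambda):=\int_0^\infty\big(\sqrt{\lambda+2\tau\cosh y}-\sqrt\tau\,e^{y/2}\big)\dd y-2\sqrt\tau.
\]
This function is holomorphic in conic neighborhoods of the points $(\pm i,\lambda)$, $\lambda\ge0$, and is homogeneous of degree $1/2$. Since $0\le\sqrt{2\cosh y}-e^{y/2}\le\frac12e^{-3y/2}$, the number $S(i,0)$ is a negative multiple of $e^{i\pi/4}$. For $\lambda\ge0$, the integrand in
\[
\partial_\lambda S(i,\lambda)=\frac12\int_0^\infty(\lambda+2i\cosh y)^{-1/2}\dd y
\]
has its argument in $[-\pi/4,0)$. So $\im\partial_\lambda S<0$ and $\re\partial_\lambda S\ge c(1+\lambda)^{-1/2}$ with $c>0$. Consequently there are $\lambda_0,\beta>0$ such that $2S(i,\lambda_0)=-i\beta$.

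Put $\mathbf S(t,\lambda):=(2S(t,\lambda),2S(-t,\lambda))$. By complex conjugation, $\mathbf S(i,\lambda_0)=(-i\beta,i\beta)$. By homogeneity, the differential of $\mathbf S$ at this point maps the radial vector to $\frac12(-i\beta,i\beta)$. It maps $(0,1)$ to a vector whose coordinates have sum $4\re\partial_\lambda S(i,\lambda_0)\ne0$. The differential is therefore invertible. The local inverse of $\mathbf S$ extends, homogeneously of degree two, to a convex open cone around $(-i,i)$.

\emph{Step 3: asymptotics.} Let $(t,\lambda)\to\infty$ in a narrow cone around $(i,\lambda_0)$. The functions $\phi(y)=\psi(\pi-iy)$ and $\phi(y)=\psi(-iy)$ solve
\[
\phi''=q\phi,\qquad q(y)=\lambda+2\tau\cosh y,\qquad y\ge0,
\]
with $\tau=t$ and $\tau=-t$ respectively. In both cases $X=2\sqrt\tau\,e^{y/2}$, so $\phi$ is the decaying solution. In the cone $|\im q|\ge|t|\cosh y$. Hence $\re\sqrt q>0$, and
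\[
\mathcal V:=\int_0^\infty\big|q^{-1/4}(q^{-1/4})''\big|\dd y=O(|t|^{-1/2}).
\]
Under these conditions the Liouville--Green theorem~\cite[Chapter 6, Theorem 11.1]{Olv} provides a solution $q^{-1/4}\exp(-\int_0^y\sqrt q)\,(1+\epsilon(y))$, where $\epsilon(\infty)=0$ and $|\epsilon|+|q^{-1/2}\epsilon'|=O(\mathcal V)$. Comparing at infinity, $\phi$ is $2^{-1/2}e^{S(\tau,\lambda)}$ times this solution. Since $q'(0)=0$ and $\psi'=i\phi'$, we obtain
\begin{align*}
-2\psi(\pi)\psi'(\pi)&=i\,e^{2S(t,\lambda)}\big(1+O(|t|^{-1/2})\big),\\
2\psi(0)\psi'(0)&=-i\,e^{2S(-t,\lambda)}\big(1+O(|t|^{-1/2})\big).
\end{align*}
Far out in the cone, these two quantities thus have holomorphic logarithms $\xi$ and $\eta$ with $(\xi,\eta)=\mathbf S(t,\lambda)+O(1)$.

\emph{Step 4: inversion.} In the coordinates $v=\mathbf S(t,\lambda)$ we have $(\xi,\eta)=v+h(v)$, with $h$ bounded and holomorphic. By Cauchy's estimates, $\|\mathrm dh\|\le1/2$ far out in a smaller cone. If $\delta$ is small and $r_0$ is large, then for $(\xi,\eta)$ in the truncated cone of the statement, $v\mapsto(\xi,\eta)-h(v)$ is a contraction of the closed ball of center $(\xi,\eta)$ and radius $\sup|h|$. Its fixed point defines a holomorphic right inverse $\Theta$ of $(t,\lambda)\mapsto(\xi,\eta)$. A right inverse is injective, and $|\Theta(\xi,\eta)|$ is comparable to $|(\xi,\eta)|^2$. By~\eqref{eq:three}, $\Theta$ maps $Y$ into $\mathcal Z$.
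\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transient}\textup{(i)}]
Let $f\in C_c^\infty(\Sigma)$ be real. Using~\eqref{eq:Z}, we extend it by zero to $\mathcal Z$ and pull it back to $Y$ by $\Theta$. The resulting function, still denoted by $f$, is smooth and has bounded support. By conformal invariance, its Dirichlet integral on $Y$ is at most $\mathcal E(f)$.

For integers $p,q$, the curve $e^\xi+e^\eta=1$ contains the half-planes
\begin{align*}
A_q&:=\big\{(\xi,\ \Log(1-e^\xi)+2\pi iq)\ \big|\ \re\xi<-1/4\big\},\\
B_p&:=\big\{(\Log(1-e^\eta)-2\pi ip,\ \eta)\ \big|\ \re\eta<-1/4\big\}.
\end{align*}
The $A_q$ are pairwise disjoint, and so are the $B_p$. If $a_q$ and $b_p$ are the Dirichlet integrals of $f$ on $A_q\cap Y$ and $B_p\cap Y$, then
\begin{equation}\label{eq:energies}
\sum_qa_q+\sum_pb_p\le2\mathcal E(f).
\end{equation}
For $|w-1/2|<1/4$, the point $(\Log w-2\pi ip,\ \Log(1-w)+2\pi iq)$ belongs to both $A_q$ and $B_p$. When all these points lie in $Y$, we denote by $f_{p,q}$ the average of $f$ over this disc in $w$.

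We use the following planar estimate. In a square $D$ of side $L\ge2$, consider two probability measures $m_1,m_2$ whose densities and diameters of support are bounded by a fixed constant. Then
\begin{equation}\label{eq:square}
\Big|\int f\dd m_1-\int f\dd m_2\Big|^2\le C\log L\int_D|\nabla f|^2.
\end{equation}
Indeed, $f(x)$ differs from the mean of $f$ on $D$ by at most $C\int_D|\nabla f(y)|\,|x-y|^{-1}\dd y$, see~\cite[Lemma 7.16]{GT}. We have $\int|x-y|^{-1}\dd m_i(x)\le C(1+|y-x_i|)^{-1}$ for a point $x_i$ in the support of $m_i$, and the Cauchy--Schwarz inequality gives~\eqref{eq:square}.

Fix $\kappa>1$ close to one and $s_0$ large. For $s\ge s_0$, put $p=\lfloor s\rfloor$ and $p'=\lfloor\kappa s\rfloor$. In the coordinate $\xi$ of $A_p$, the averages $f_{p,p}$ and $f_{p',p}$ are taken within distance $2$ of $-2\pi ip$ and $-2\pi ip'$. Both supports lie in one square of $A_p$ of side $2\pi(p'-p)+4$. Similarly, $f_{p',p}$ and $f_{p',p'}$ are averages in one square of $B_{p'}$ of the same side. All points of these two squares are within distance $C((\kappa-1)p+1)$ of $(-2\pi ip,2\pi ip)$. They belong to $Y$ by the choice of $\kappa$ and $s_0$.

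Let $\phi(s):=f_{\lfloor s\rfloor,\lfloor s\rfloor}$. Two applications of~\eqref{eq:square} give
\[
|\phi(s)-\phi(\kappa s)|^2\le C\log s\,\big(a_{\lfloor s\rfloor}+b_{\lfloor\kappa s\rfloor}\big).
\]
Since $\phi$ vanishes for large $s$, the Cauchy--Schwarz inequality and~\eqref{eq:energies} yield
\[
\int_{s_0}^{\kappa s_0}\phi(s)\frac{\mathrm ds}s=\int_{s_0}^\infty\big(\phi(s)-\phi(\kappa s)\big)\frac{\mathrm ds}s\le C\,\mathcal E(f)^{1/2}\Big(\int_{s_0}^\infty\frac{\log s}{s^2}\dd s\Big)^{1/2}.
\]
If $\Sigma$ were recurrent, we could apply this to the functions in~\eqref{eq:recurrent}. The right-hand side would tend to zero. By~\eqref{eq:Z} and dominated convergence, the left-hand side would tend to $\log\kappa>0$. This is a contradiction.
\end{proof}

\subsection{Almost all potentials}

\begin{proof}[Proof of Theorem~\ref{thm:transient}\textup{(ii)}]
The spectral curve of the ground state does not depend on $I$. We take $I=[-1,1]$ and use the Hilbert--Schmidt norm. For a pair $\mathbf v\in\mathcal X$, write $P(t)=\sum_mt^mP_m$ near $t=0$, and let $\delta_m$ be the distance from $P_m$ to $\Span(P_0,\dots,P_{m-1})$. Then $\delta_0=1$, and with $m\ge1$ nodes at zero,
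\[
\delta_m=\lim_{t\to0}|t|^{-m}E(t;0,\dots,0).
\]
We define
\[
\varphi_n(\mathbf v):=\frac1{n^2}\log\|P_0\wedge\dots\wedge P_{n-1}\|=\frac1{n^2}\sum_{m<n}\log\delta_m,
\]
the exterior product being taken over the Hilbert space of Hilbert--Schmidt operators. If the curve of $\mathbf v$ is recurrent, \eqref{eq:rec} gives $\delta_m\le C_Me^{-Mm}$ for every $M$. Hence $\mathbf v$ belongs to the Borel set $\mathcal B:=\{\varphi_n\to-\infty\}$.

For $\mathbf v_0:=(0,2\cos x_1)$, the ground state depends only on $x_1$, and the $\delta_m$ are those of the Mathieu operator. By part (i) and~\eqref{eq:main}, $\delta_m\ge c^{m+1}$ for some $c>0$. So $\varphi_n(\mathbf v_0)$ is bounded below.

Consider a segment $\mathbf v_0+s\mathbf w$, $s\in[-L,L]$, in $\mathcal X$. The ground state is simple for real parameters. Its projection therefore extends to a bounded holomorphic function of $(s,t)$ on $\mathcal N\times\{|t|<r\}$, for some $r>0$ and some connected complex neighborhood $\mathcal N$ of $[-L,L]$. By Cauchy's estimates $\|P_m\|_2\le C^{m+1}$ on $\mathcal N$. The functions $s\mapsto\varphi_n(\mathbf v_0+s\mathbf w)$ are thus subharmonic and uniformly bounded above in $\mathcal N$, and they are bounded below at $s=0$.

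By the compactness theorem for subharmonic functions~\cite[Theorem 4.1.9]{Hor}, they are bounded in $L^1_{\rm loc}(\mathcal N)$. Near $[-L,L]$, each is then the sum of a logarithmic potential of uniformly bounded mass and a uniformly bounded harmonic function. Since the logarithm is locally integrable on a line, the sequence is bounded in $L^1([-L,L])$. By Fatou's lemma, it tends to $-\infty$ only on a null set.

We have shown that $\mathcal B$ meets every line through $\mathbf v_0$ in a null set. Integration in polar coordinates shows that $\mathcal B$ is null in $\mathcal X$.
\end{proof}

\subsection{Faster formulas}

\begin{proof}[Proof of Proposition~\ref{prop:products}]
Let $c_l$ be the Fourier coefficients of $u_t$ in the orthonormal Fourier basis, and $r_m^2:=\sum_{|l|\ge m}|c_l|^2$. A constant trial function shows that $\lambda(t)\le0$. From $(l^2-\lambda)c_l=-t(c_{l-1}+c_{l+1})$ we deduce $m^2r_m\le2a\,r_{m-1}$. Since $u_t$ is even, it lies within distance $\delta:=(2a)^n/(n!)^2$ of the span of $\cos mx$, $0\le m<n$.

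We pass to snapshots by a maximal volume argument, as in~\cite{BCD}. Choose nodes maximizing the volume spanned by $u_{t_1},\dots,u_{t_n}$. If the maximum is zero, all the $u_t$ lie in the span of fewer than $n$ of them, and we use these instead. Otherwise, by ($*$), the volume spanned by $u_t,u_{t_1},\dots,u_{t_n}$ is at most $(n+1)\delta$ times the maximum. In both cases the orthogonal projection $\Pi$ onto $\Span(u_{t_j})$ satisfies $\|(1-\Pi)u_t\|_{L^2}\le(n+1)\delta$.

It follows that $\|P(t)-\Pi P(t)\Pi\|_{\rm op}\le2(n+1)\delta$. Ground states can be taken positive, so $P(t_i)P(t_j)$ is a non-zero multiple of $|u_{t_i}\rangle\langle u_{t_j}|$. Hence $\Pi P(t)\Pi$ is a linear combination of these products.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:z}]
For $z\in\mathcal C_t$, let $\Phi(s)$ be either $F(s,z)$ or $F(s,z)(z-H(s))^{-1}$. The denominator and the numerator of $\mathbb L_z$ are the values at $t$ of the Lagrange interpolants of these two entire functions. For large $n$, Hermite's formula expresses the interpolation error as
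\[
\frac1{2\pi i}\oint_{|s|=n^{1/\sigma}}\ \prod_{j=1}^n\frac{t-t_j}{s-t_j}\;\frac{\Phi(s)}{s-t}\dd s.
\]
By~\eqref{eq:growth} it is at most $(Cn^{-1/\sigma})^n$. By compactness, $|F(t,z)|$ is bounded away from zero for $t\in I$ and $z\in\mathcal C_t$. So for large $n$ the denominator does not vanish, and $\|\mathbb L_z-(z-H(t))^{-1}\|_{\rm op}\le(Cn^{-1/\sigma})^n$ with a larger $C$. We conclude by integrating over $\mathcal C_t$.
\end{proof}

\section{Conclusion}

Along a line of periodic Schr\"odinger operators satisfying Assumptions~\ref{as:simple} and~\ref{as:analytic}, linear multipoint formulas converge superexponentially if and only if the spectral curve is recurrent. When the curve is transient and $d=1$, its Green function gives their optimal error up to a subexponential factor. This determines how much the expansions of~\cite{DGS} can gain from a better choice of constant coefficients. The curve is transient for the Mathieu ground state and for the ground states of almost all trigonometric polynomial potentials. For these, superexponential convergence requires a formula of another kind, such as one whose weights depend on $z$.

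Three questions remain open. We have not determined the exact rate for $d\ge2$. We do not know whether a non-constant bounded $V$ can have a recurrent spectral curve. Finally, the constant weights attaining~\eqref{eq:main} are obtained by duality, and we have not given a way to compute them from the data at the nodes.

\end{document}
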